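\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The minimal width of wavelet-based neural approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many neurons a shallow network with scalar weights and vector biases needs in order to be dense in $L^2(\R^d)$. For a typical even, decaying activation function of class $C^r$, the answer is finite and equals $\lfloor r+d/2\rfloor+2$. In the setting of Hur, Lim and Lim, this means that $\lfloor d/2\rfloor+4$ neurons approximate every function to every accuracy, and fewer do not. The sharp lower bound holds for all even activations outside an explicit linear subspace of generalized refinable functions. We also prove a lower bound that has no exceptions and grows like a power of the smoothness, the decay and the dimension. In particular, no Schwartz activation is universal at a finite width.
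\end{abstract}

\section{Introduction}

Classical universal approximation theorems \cite{Cyb,LLPS} let the width of a shallow network grow as the error decreases. Wavelet-based methods \cite{FSS,SCC} quantify this growth by viewing a network as a sum of dilates and translates of one localized function. In this line, Hur, Lim and Lim \cite{HLL} study the \emph{scalar-weight vector-bias network} (W$\vec B$-Net)
\begin{equation}\label{eq:net}
\Psi(x)=\sum_{n=1}^N\alpha_n\,\sigma(\gamma_nx+\theta_n),\qquad \alpha_n,\gamma_n\in\R,\quad\theta_n\in\R^d,
\end{equation}
whose activation function $\sigma$ is defined on $\R^d$. They admit every even, twice-differentiable $\sigma$ of integral one that satisfies
\begin{equation}\label{eq:decay}
\|\sigma\|_{r,M}:=\max_{|\beta|\le r}\big\|(1+|x|)^{M+|\beta|}\partial^\beta\sigma\big\|_{L^\infty}<\infty
\end{equation}
with $r=2$ and $M=d(1+\epsilon)$. They give an $L^2(\R^d)$ error bound of order $N^{-1/2}$ on a wavelet space $\mathcal L_1$. For $d=1$, density at unrestricted width is known for every nonzero $\sigma\in L^2$ \cite{PS}.

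On compact sets, a special activation makes growing width unnecessary. Maiorov and Pinkus \cite{MP} constructed a universal network of fixed size with two hidden layers, and on an interval one neuron is enough \cite{GI}. See \cite{Yar1,Yar2} for elementary activations and their limitations, and \cite{CWW} for optimal neuron counts of ridge networks on a cube. The constructions in \cite{MP,GI} go back in spirit to Birkhoff \cite{Bir}. They store a dense family of targets along the graph of $\sigma$ and move the desired piece into the domain. In $L^2(\R^d)$ this does not work, because the rest of the graph cannot be moved out of sight. A study of slow approximation by general dictionaries is \cite{AO}; it also gives abstract dictionaries for which a fixed number of terms is dense.

It is therefore natural to ask whether the width of a W$\vec B$-Net has to grow at all. Let $\Sigma_N(\sigma)$ be the set of networks \eqref{eq:net} with all $\gamma_n\ne0$, and define the \emph{minimal width}
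\[
w(\sigma)=\inf\{N:\ \Sigma_N(\sigma)\text{ is dense in }L^2(\R^d)\}\in\mathbb N\cup\{\infty\}.
\]
For an integer $r\ge0$ and $M>d$, let $\cA$ be the closure, in the norm \eqref{eq:decay}, of the even $C_c^\infty$ functions of integral one. It is a complete metric space, and \emph{typical} means ``outside a meagre subset of $\cA$''. Let $\cT$ be the set of $\sigma\in L^2(\R^d)$ that solve some generalized refinement equation
\begin{equation}\label{eq:ref}
\sum_{n=1}^{n_0}W_n\big[\sigma(\gamma_nx+\theta_n)\big]=0 .
\end{equation}
Here $n_0\ge1$, the pairs $(\gamma_n,\theta_n)\in(0,\infty)\times\R^d$ are distinct, and the $W_n$ are nonzero operators in the algebra generated by $\partial_1,\dots,\partial_d$ and $x\cdot\nabla$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $r\ge0$ be an integer, let $M>d$, and put $N_*=\lfloor r+d/2\rfloor+2$.
\begin{enumerate}
\item[\rm(i)] A typical $\sigma\in\cA$ satisfies $w(\sigma)=N_*$.
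\item[\rm(ii)] If $\sigma\notin\cT$ is even and satisfies \eqref{eq:decay}, then $\Sigma_N(\sigma)$ is nowhere dense in $L^2(\R^d)$ for every $N<N_*$. The set $\cT$ is a linear subspace of $L^2(\R^d)$, and $\cT\cap\cA$ is meagre in $\cA$.
\end{enumerate}
\end{theorem}

With the exponents of \cite{HLL}, the minimal width is thus typically $\lfloor d/2\rfloor+4$, and each further derivative of the activation costs exactly one more neuron. The threshold has a simple explanation. A detail of $\sigma$ of diameter $s$ has $L^2$ norm at most about $s^{r+d/2}$. To isolate it, the network must suppress the rest of $\sigma$, and $N$ colliding neurons suppress a smooth function by the factor $s^{N-1}$.

This count can break down when neurons cancel exactly, as they do in \eqref{eq:ref}. The subspace $\cT$ contains familiar functions such as the Gaussian and the cardinal B-splines. Our second result covers these too, and needs no symmetry.

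\begin{theorem}\label{thm:all}
Let $\sigma$ satisfy \eqref{eq:decay} with $M>d/2$. If
\[
13N^5\le\min\{r+d/2,\ M-d/2\},
\]
then $\Sigma_N(\sigma)$ is nowhere dense in $L^2(\R^d)$. In particular, $w(\sigma)>(d/26)^{1/5}$ for every activation admitted in \cite{HLL}, and $w(\sigma)=\infty$ for every Schwartz function $\sigma$.
\end{theorem}

The method also shows how the error behaves below the threshold. Put $\psi(x)=\sigma(x)-\frac12\sigma(2^{-1/d}x)$, which is the generating wavelet of \cite{HLL}.

\begin{corollary}\label{cor:rate}
Let $d\ge2$, and let $\sigma$ be as in Theorem~\ref{thm:main}{\rm(ii)}. Then
\[
\sup_{\|f\|_{\mathcal L_1}\le1}\dist_{L^2}\big(f,\Sigma_N(\sigma)\big)\ge\frac{\|\psi\|_{L^2}}{2\sqrt N}\qquad\text{for }N<r+\frac d2+1 .
\]
For typical $\sigma\in\cA$, the left-hand side is zero for all $N>r+d/2+1$.
\end{corollary}

We know of no earlier result on $w(\sigma)$ in this setting, but several of our tools have well-known sources. Baire category is the standard route to universal objects \cite{GE}, and finite differences of an activation appear in \cite{LLPS}. Our grouping of neurons follows the profile decompositions of \cite{Ger}, and our treatment of collisions adapts Kergin interpolation \cite{Ker}. Refinement equations are studied as linear dependences for the affine group in \cite{LPR}. Lemma~\ref{lem:count} is a quantitative form of the usual growth argument for the Ore condition. Lemma~\ref{lem:wr} is modelled on the Wronskian bound for the order of vanishing of exponential sums.

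Section~\ref{sec:pre} introduces the operators that we use. Section~\ref{sec:typ} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}, and Section~\ref{sec:all} proves Theorem~\ref{thm:all}. Section~\ref{sec:con} discusses what remains open. One auxiliary lemma is proved in the appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Neural networks and the affine group}

All functions are real-valued, derivatives are distributional, and $\be=(1,0,\dots,0)$. Neurons with $\gamma_n=0$ are constants and must cancel in a square-integrable network, so excluding them loses nothing. The space $\mathcal L_1$ of \cite{HLL} consists of the absolutely summable expansions in a system of dilates and translates of $\psi$. We use only that the integer translates of $\psi$ have $\mathcal L_1$ norm at most one.

Let $G$ be the group of maps $g(x)=\gamma x+\theta$ with $\gamma=\gamma(g)>0$. We identify it with the convex set $(0,\infty)\times\R^d$. Put
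\[
T_gu=u\circ g,\qquad R(g)=1+\gamma+|\theta| .
\]
Then $T_gT_h=T_{h\circ g}$ and $R(g^{-1})=R(g)/\gamma$. A sequence $g_j$ leaves every compact subset of $G$ exactly when $R(g_j)+R(g_j^{-1})\to\infty$. A neuron is a multiple of $T_g\sigma$ or of $T_g\check\sigma$, where $\check\sigma(x)=\sigma(-x)$.

\subsection{Differential operators}

Let $E=x\cdot\nabla$, and let $U$ be the algebra generated by $\partial_1,\dots,\partial_d$ and $E$. It has no zero divisors, since principal symbols multiply. We have $E\partial^\beta=\partial^\beta(E-|\beta|)$, and the operators $\partial^\beta E^q$ form a basis of $U$. Let $|W|$ be the Euclidean norm in this basis, and set
\[
U_{k,m}=\operatorname{span}\{\partial^\beta E^q:\ |\beta|\ge k,\ |\beta|+q\le k+m\}.
\]
Then $U_{k,m}U_{k',m'}\subset U_{k+k',m+m'}$. Our estimates will deteriorate with $m$ but not with $k$.

Write $W^g=T_g^{-1}WT_g$. Since $\partial_i^g=\gamma\partial_i$ and $E^g=E-\theta\cdot\nabla$, conjugation preserves $U_{k,m}$, and
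\begin{equation}\label{eq:conj}
|W^g|\lesssim\gamma^kR(g)^m|W|,\qquad W\in U_{k,m},
\end{equation}
with a constant depending only on $d,k,m$.

\begin{lemma}\label{lem:count}
Consider $q$ equations $\sum_{i=0}^qY_iA_{il}=0$, $1\le l\le q$, with coefficients $A_{il}\in U_{k_0,m}$. If $k$ is large in terms of $d,q,k_0,m$, there is a nonzero solution with all $Y_i\in U_{k,3qm}$. The same holds over any extension of the field of scalars.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. As $k\to\infty$, we have $\dim U_{k,m}\sim\binom{m+2}2k^{d-1}/(d-1)!$. The number of scalar equations divided by the number of scalar unknowns therefore tends to
\[
\frac q{q+1}\binom{3qm+m+2}2\Big/\binom{3qm+2}2\le\frac q{q+1}\Big(1+\frac1{3q}\Big)^2<1. \qedhere
\]
\end{proof}

The case $q=1$ says that $U$ is a left Ore domain. Hence $U$ embeds in a skew field $\K$ in which any finitely many elements have a common left denominator in $U$ \cite[\S10]{Lam}. Vector spaces over $\K$ will be left vector spaces.

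Let $\cN$ be the set of distributions on $\R^d$ that are annihilated by some nonzero element of $U$. Clearly $Wu\in\cN$ with $W\neq0$ implies $u\in\cN$. We say that a sequence converges \emph{off a finite set} if it converges in $\mathcal D'(\R^d\setminus F)$ for some finite $F$.

\begin{lemma}\label{lem:null}
\begin{enumerate}
\item[\rm(i)] Fix $u_1,\dots,u_q\in\cN$ and $p\ge0$. There is $p'$ such that every sum $\sum_iB_iT_{g_i}u_i$, with $B_i\in U_{0,p}$ and $g_i\in G$, is annihilated by a nonzero element of $U_{0,p'}$. In particular, $\cN$ is a $U$-module.
\item[\rm(ii)] Suppose that each $u_j$ is annihilated by a nonzero element of a fixed $U_{0,p}$, and that $u_j\to u\in\mathcal D'(\R^d)$ off a finite set. Then $u\in\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z_iu_i=0$ with $Z_i\ne0$. Then $Z_i^{g_i^{-1}}$ annihilates $T_{g_i}u_i$. Lemma~\ref{lem:count} gives a nonzero solution of bounded order to $WB_i=Y_iZ_i^{g_i^{-1}}$, $1\le i\le q$. We have $W\ne0$, since otherwise all $Y_i$ vanish as well. This $W$ annihilates the sum.

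(ii) Normalize the annihilators and let $W\ne0$ be a subsequential limit of them. Then $Wu$ has finite support. Each $\partial^\beta\delta_0$ is an eigenvector of $E$, so $Wu\in\cN$ by (i). Thus $u\in\cN$.
\end{proof}

The next lemma is proved in the appendix.

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[\rm(i)] The set $\cT$ is a linear subspace of $L^2(\R^d)$, and $\cT\cap\cA$ is meagre in $\cA$.
\item[\rm(ii)] Fix $\sigma\in L^2(\R^d)$ and $N$. The set of $f\in L^2(\R^d)$ that satisfy some equation
\begin{equation}\label{eq:rep}
Wf=\sum_{n=1}^NB_nT_{g_n}\sigma_n,\qquad 0\ne W\in U,\quad B_n\in U,\quad g_n\in G,\quad\sigma_n\in\{\sigma,\check\sigma\},
\end{equation}
has empty interior.
\end{enumerate}
\end{lemma}

\subsection{Colliding neurons}

Put $X_{\beta q}=E(E-1)\cdots(E-q+1)\partial^\beta$. The operators $X_{\beta q}$ with $|\beta|\ge k$ and $|\beta|+q\le k+m$ form another basis of $U_{k,m}$, and the chain rule gives
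\begin{equation}\label{eq:chain}
\partial_\theta^\beta\partial_\gamma^q\,T_g=\gamma^{-|\beta|-q}X_{\beta q}T_g .
\end{equation}
The following representation stays stable when the group elements collide.

\begin{lemma}\label{lem:newton}
Let $\nu=\sum_{n=1}^{n_0}A_nT_{\eta_n}$ with $A_n\in U_{k,m}$ and $\eta_n\in G$. Put $L=n_0(m+1)-1$. Then
\begin{equation}\label{eq:newton}
\nu=\sum_{|\beta|\ge k,\ |\beta|+q\le k+L}c_{\beta q}\int\gamma(\eta)^{-|\beta|-q}X_{\beta q}T_\eta\,d\lambda_{|\beta|+q-k}(\eta),
\end{equation}
where $\lambda_0,\dots,\lambda_L$ are probability measures on the convex hull of the $\eta_n$. The scalars $c_{\beta q}$ are linear in $(A_n)$ and polynomial in $(\eta_n)$.
\end{lemma}

\begin{proof}
Let $\xi_0,\dots,\xi_L\in\R^{1+d}$ list each $\eta_n$ exactly $m+1$ times. For $\zeta=(\zeta_\gamma,\zeta_\theta)\in\R^{1+d}$, put $y_i=\xi_i\cdot\zeta$ and $\Pi_p(y)=\prod_{i<p}(y-y_i)$. The Newton polynomial $\sum_{p\le L}\exp[y_0,\dots,y_p]\,\Pi_p(y)$ matches $e^y$ and its first $m$ derivatives at each $y=\eta_n\cdot\zeta$. By the Hermite--Genocchi formula \cite{dB},
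\[
\exp[y_0,\dots,y_p]=\frac1{p!}\int e^{\eta\cdot\zeta}\,d\lambda_p(\eta),
\]
where $\lambda_p$ is the law of a uniformly random convex combination of $\xi_0,\dots,\xi_p$. For $|\beta|\ge k$ and $l=|\beta|+q-k\le m$, it follows that
\[
\zeta_\theta^\beta\zeta_\gamma^q\,e^{\eta_n\cdot\zeta}=\sum_{p=l}^L\frac{\zeta_\theta^\beta\zeta_\gamma^q\,\Pi_p^{(l)}(\eta_n\cdot\zeta)}{p!}\int e^{\eta\cdot\zeta}\,d\lambda_p(\eta).
\]
The $p$th numerator is a homogeneous polynomial of degree $k+p$ in $\zeta$, and each of its monomials has degree at least $k$ in $\zeta_\theta$.

Both sides are Laplace transforms of compactly supported distributions on $G$, so these distributions coincide. We apply them to the smooth function $\eta\mapsto\langle T_\eta u,v\rangle$, where $u\in\mathcal D'$ and $v\in C_c^\infty$. By \eqref{eq:chain}, this proves \eqref{eq:newton} for $\nu=X_{\beta q}T_{\eta_n}$. The general case follows by linearity.
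\end{proof}

To the data $(A_n,\eta_n)$ we attach the \emph{collapsed operator}
\[
[\nu]=\sum c_{\beta q}X_{\beta q}\in U_{k,L}.
\]
Formula \eqref{eq:newton} has two immediate consequences. If $[\nu]=0$, then $\nu=0$. If all $\eta_n\to\id$ and $[\nu]\to D$, then $\nu u\to Du$ for every distribution $u$.

\section{Minimal width for typical activation functions}\label{sec:typ}

\subsection{Main results}

We begin with the upper bound. An even activation carries each detail twice. We take differences along dilations centred at one copy, so that only the other copy is amplified.

\begin{prop}\label{prop:up}
If $N-1>r+d/2$, then $\Sigma_N(\sigma)$ is dense in $L^2(\R^d)$ for typical $\sigma\in\cA$.
\end{prop}

\begin{proof}
Put $\ell=N-1$. The functions $f=\partial_1^\ell\varphi$, with $\varphi\in C_c^\infty$ and $\int\varphi=0$, are dense in $L^2$ by Plancherel's theorem. For such an $f$ and $\varepsilon>0$, the set
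\[
\{\sigma\in\cA:\ \dist(f,\Sigma_N(\sigma))<\varepsilon\}
\]
is open, because \eqref{eq:decay} dominates the $L^2$ norm. It suffices to show that it is dense, since we may then intersect countably many such sets.

Fix $\sigma\in\cA\cap C_c^\infty$ and $\lambda$ with $r<\lambda<\ell-d/2$. Put $z=\be/2$ and
\[
\sigma_s(x)=\sigma(x)+s^\lambda\varphi\Big(\frac{x-z}s\Big)+s^\lambda\varphi\Big(\frac{-x-z}s\Big).
\]
Then $\sigma_s\in\cA$, and $\|\sigma_s-\sigma\|_{r,M}=O(s^{\lambda-r})$ as $s\to0$. Let $X=(x+z)\cdot\nabla$. Since $\sigma_s\in C_c^\infty$,
\[
X^\ell\sigma_s=\lim_{t\to0}t^{-\ell}\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell i\sigma_s\big(e^{it}(x+z)-z\big)\quad\text{in }L^2 .
\]
Thus $X^\ell\sigma_s$ lies in the closure of $\Sigma_N(\sigma_s)$. This closure is invariant under $G$ and under scalar multiplication. In the variable $y=(x-z)/s$ we have $X=s^{-1}\partial_1+E$, so the closure also contains
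\begin{align*}
s^{\ell-\lambda}(X^\ell\sigma_s)(z+sy)={}&(\partial_1+sE)^\ell\varphi(y)+s^{\ell-\lambda}(X^\ell\sigma)(z+sy)\\
&+s^\ell(E^\ell\varphi)(-y-\be/s).
\end{align*}
The first term tends to $f$ in $L^2$. The other two have norms $O(s^{\ell-\lambda-d/2})$ and $O(s^\ell)$. Hence $\dist(f,\Sigma_N(\sigma_s))\to0$.
\end{proof}

For the lower bounds, let $\sigma$ satisfy \eqref{eq:decay} with $M>d/2$. Consider an $L^2$-bounded sequence
\[
\Psi_j=\sum_{n=1}^N\alpha_{n,j}T_{g_{n,j}}\sigma_n,\qquad\sigma_n\in\{\sigma,\check\sigma\}.
\]
We pass to subsequences freely and usually omit $j$. Thus we may assume that $\sigma_n$ does not depend on $j$. If $\sigma$ is even, all $\sigma_n$ equal $\sigma$.

A \emph{window} is a sequence $h=(h_j)$ in $G$. Two windows $h,h'$ are \emph{equivalent} if $h\circ h'^{-1}$ converges in $G$. They are \emph{apart} if $h\circ h'^{-1}$ leaves every compact set. Along a subsequence, any two of finitely many given windows are equivalent or apart. The equivalence classes of $g_1,\dots,g_N$ divide the neurons into \emph{clusters} $C$.

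Choose one window $h_C$ from each cluster. For $n\in C$, write
\[
g_n=\bar g_n\circ\eta_n\circ h_C,\qquad\bar g_n\in G\text{ fixed},\quad\eta_n\to\id .
\]
Put $\tau_n=\partial_1^r(T_{\bar g_n}\sigma_n)$. Then $|\tau_n(x)|\lesssim(1+|x|)^{-M-r}$, and there are scalars $a_n=a_{n,j}$ such that
\begin{equation}\label{eq:clusters}
\partial_1^r\Psi=\sum_CT_{h_C}\sum_{n\in C}a_nT_{\eta_n}\tau_n .
\end{equation}

\begin{definition}\label{def:red}
The sequence has a \emph{reduced form of type $m$} if, along a subsequence, there are a fixed $k$, nonzero operators $W=W_j\in U_{k,m}$, and a set $\mathcal C$ of clusters such that
\begin{equation}\label{eq:red}
W\partial_1^r\Psi=\sum_{C\in\mathcal C}T_{h_C}\sum_{n\in C}\nu_n\tau_n+\Theta
\end{equation}
with the following properties.
\begin{enumerate}
\item[\rm(R1)] For $n\in C\in\mathcal C$, we have $\nu_n=\sum_{n'\in C}A_{nn'}T_{\eta_{n'}}$ with $A_{nn'}\in U_{k,m}$. The number $s_C=\max_{n\in C}|[\nu_n]|$ is positive, the limits $D_n=\lim[\nu_n]/s_C$ exist, and
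\[
\Phi_C:=\sum_{n\in C}D_n\tau_n\notin\cN .
\]
\item[\rm(R2)] Each $\Theta=\Theta_j$ is annihilated by a nonzero element of a fixed $U_{0,p}$.
\end{enumerate}
\end{definition}

In other words, all cancellation in a reduced form is already recorded by the sizes $s_C$. Both lower bounds rest on the next proposition, which we prove in Section~\ref{sec:proof}.

\begin{prop}\label{prop:low}
Suppose that $\Psi_j\to f$ in $L^2$, and that the sequence has a reduced form of type $m$ with
\[
N(m+1)-1\le r+d/2,\qquad m<M-d/2 .
\]
Then $f$ satisfies an equation of the form \eqref{eq:rep}.
\end{prop}

\begin{lemma}\label{lem:zero}
If $\sigma\notin\cT$ is even, then the sequence has a reduced form of type $0$ with $k=0$, $W=1$ and $\Theta=0$.
\end{lemma}

\begin{proof}
In each cluster, choose one representative $n$ for each value of $\bar g_n$. For this representative put
\[
\nu_n=\sum_{n'\in C,\ \bar g_{n'}=\bar g_n}a_{n'}T_{\eta_{n'}},
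\]
and put $\nu_n=0$ for the other indices. Then \eqref{eq:clusters} becomes \eqref{eq:red}. Along a subsequence, each $s_C$ is either always zero or always positive. We discard the clusters of the first kind. For the others we may assume that the limits $D_n$ exist. They are not all zero, and the nonzero ones belong to distinct $\bar g_n$. If a nonzero $Z\in U$ annihilated $\Phi_C$, then $\sum_nZD_n\partial_1^rT_{\bar g_n}\sigma=0$ would be an equation \eqref{eq:ref}. This is excluded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality $N<N_*$ means that $N-1\le r+d/2$. In the setting of (ii), Lemma~\ref{lem:zero} and Proposition~\ref{prop:low} show that every $f$ in the closure of $\Sigma_N(\sigma)$ satisfies an equation \eqref{eq:rep}. Hence (ii) follows from Lemma~\ref{lem:generic}. Part (i) follows from (ii) and Proposition~\ref{prop:up}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:proof}

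For a window $h$, put
\[
\Psi^h=\gamma(h)^{-d/2}\,\Psi\circ h^{-1},\qquad\omega(h)=\gamma(h)^{r+d/2}|W^h| .
\]
Note that $\|\Psi^h\|_{L^2}=\|\Psi\|_{L^2}$. Applying $\omega(h)^{-1}T_h^{-1}$ to \eqref{eq:red} gives
\begin{equation}\label{eq:view}
\frac{W^h}{|W^h|}\,\partial_1^r\Psi^h=\sum_{C\in\mathcal C}I_C^h+\Theta^h,\qquad I_C^h=\frac1{\omega(h)}T_{h_C\circ h^{-1}}\sum_{n\in C}\nu_n\tau_n,
\end{equation}
where $\Theta^h$ again satisfies (R2). Put $\rho_C=s_C/\omega(h_C)$ and $L_C=|C|(m+1)-1$. Seen from its own window, a cluster satisfies
\begin{equation}\label{eq:own}
I_C^{h_C}/\rho_C\to\Phi_C\quad\text{in }\mathcal D'(\R^d).
\end{equation}

\medskip
{\bf Step 1: a cluster seen from another window.}
Let $g=h_C\circ h^{-1}=(\gamma,\theta)$. We may assume that $g^{-1}(0)\to z\in\R^d\cup\{\infty\}$. Fix $v\in C_c^\infty(\R^d\setminus\{z\})$. For large $j$ and $x\in\operatorname{supp}v$,
\[
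|g(x)|=\gamma|x-g^{-1}(0)|\gtrsim\gamma+|\theta| .
\]
Hence $|\tau_n\circ\eta\circ g|\lesssim R(g)^{-M-r}$ on $\operatorname{supp}v$, uniformly for $\eta$ near $\id$.

For $X\in U_{k,L_C}$ we have $T_gXT_\eta\tau_n=X^{g^{-1}}(\tau_n\circ\eta\circ g)$. We move $X^{g^{-1}}$ onto $v$ and use \eqref{eq:conj} and \eqref{eq:newton}. This gives
\[
|\langle T_g\nu_n\tau_n,v\rangle|\lesssim s_C\,\gamma^{-k}R(g^{-1})^{L_C}R(g)^{-M-r}.
\]
Since $W^{h_C}=(W^h)^g$, the bound \eqref{eq:conj} also gives
\begin{equation}\label{eq:omega}
\omega(h_C)/\omega(h)\lesssim\gamma^{r+d/2+k}R(g)^m .
\end{equation}
The powers $\gamma^{\pm k}$ cancel in the product. Substituting $\gamma=R(g)/R(g^{-1})$, we obtain
\begin{equation}\label{eq:key}
|\langle I_C^h,v\rangle|\lesssim\rho_C\,R(g^{-1})^{L_C-r-d/2}\,R(g)^{m+d/2-M}.
\end{equation}
By hypothesis, the first exponent is nonpositive and the second is negative. So the right-hand side is always $O(\rho_C)$. It is $o(\rho_C)$ if $h$ and $h_C$ are apart and $L_C<r+d/2$. The last inequality holds for every cluster as soon as there are at least two clusters.

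\medskip
{\bf Step 2: the numbers $\rho_C$ are bounded.}
Otherwise, along a subsequence, one cluster $C$ maximizes $\rho_C$ and $\rho_C\to\infty$. Take $h=h_C$ in \eqref{eq:view} and divide by $\rho_C$. The left-hand side tends to zero, since $\Psi^h$ is bounded in $L^2$. By \eqref{eq:key}, the terms of the other clusters tend to zero off a finite set. By \eqref{eq:own}, $\Theta^h/\rho_C\to-\Phi_C$ off a finite set. Lemma~\ref{lem:null}(ii) now gives $\Phi_C\in\cN$, contrary to (R1).

We may therefore assume that every $\rho_C$ converges. So far we have used only that $(\Psi_j)$ is bounded.

\medskip
{\bf Step 3: escaping clusters vanish.}
Suppose that $h_C$ is apart from the constant window $\id$. Then $f^{h_C}\to0$ weakly in $L^2$, as one checks first for $f\in C_c^\infty$. Since $\Psi\to f$ strongly, also $\Psi^{h_C}\to0$ weakly. Take $h=h_C$ in \eqref{eq:view}. As in Step~2, we find that $\Theta^h\to-(\lim\rho_C)\Phi_C$ off a finite set. Lemma~\ref{lem:null}(ii) and (R1) force $\lim\rho_C=0$.

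\medskip
{\bf Step 4: the limit.}
Take $h=\id$, and assume that $W/|W|\to W_\infty\ne0$. By Step~3 and \eqref{eq:key}, the clusters that are apart from $\id$ contribute zero to the limit of \eqref{eq:view}, off a finite set. At most one cluster remains, and its window converges to some $\bar h\in G$. By \eqref{eq:own} and \eqref{eq:omega}, its term converges along a subsequence to $c\,T_{\bar h}\Phi_C$ for some $c\in\R$. Lemma~\ref{lem:null}(ii) gives
\[
W_\infty\partial_1^rf-c\,T_{\bar h}\Phi_C\in\cN,
\]
where the second term is absent if no cluster remains. Applying a nonzero annihilator yields an equation \eqref{eq:rep}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The last assertion is Proposition~\ref{prop:up}. For the first, put
\[
f_j=\frac1{2N}\sum_{i=1}^{2N}\psi(\cdot-ij\be),\qquad\text{so that }\|f_j\|_{\mathcal L_1}\le1 .
\]
Choose $\Psi_j\in\Sigma_N(\sigma)$ with $\|f_j-\Psi_j\|_{L^2}\le\dist(f_j,\Sigma_N(\sigma))+1/j$. This sequence is bounded, and we use the reduced form of Lemma~\ref{lem:zero}.

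The $2N$ windows $x\mapsto x-ij\be$ are pairwise apart. Hence at least $N$ of them are apart from every cluster. Let $h$ be one of these. Since $L_C\le N-1<r+d/2$, Steps 1 and 2 show that $\partial_1^r\Psi^h\to0$ off a finite set. Any weak limit of $\Psi^h$ is then a polynomial on almost every line parallel to $\be$, because $d\ge2$. It is also square-integrable, so it is zero.

Let $\chi_j$ be the sum of the translates $\psi(\cdot-ij\be)$ belonging to $N$ such windows. Then
\[
\langle f_j-\Psi_j,\chi_j\rangle\to\tfrac12\|\psi\|_{L^2}^2,\qquad\|\chi_j\|_{L^2}\to\sqrt N\,\|\psi\|_{L^2}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Neural networks with arbitrary activation functions}\label{sec:all}

If $\sigma\in\cT$, the leading part of a cluster may cancel exactly, and so may many further terms. We show that all this cancellation is explained by relations whose complexity is polynomial in $N$. A differential operator then removes it.

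\begin{prop}\label{prop:red}
Every sequence $(\Psi_j)$ as in Section~\ref{sec:typ} has a reduced form of type $m=3N^2(3N^2+1)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
This $m$ satisfies $m\le12N^4$ and $N(m+1)-1<13N^5$. By Propositions~\ref{prop:red} and~\ref{prop:low}, every $f$ in the closure of $\Sigma_N(\sigma)$ satisfies an equation \eqref{eq:rep}. Now apply Lemma~\ref{lem:generic}(ii). In the class of \cite{HLL}, both $r+d/2$ and $M-d/2$ exceed $d/2$. A Schwartz function satisfies \eqref{eq:decay} for all $r$ and $M$.
\end{proof}

To prove Proposition~\ref{prop:red}, we first consider collisions along a curve. Let $\eta(t)=(\gamma(t),\theta(t))$ be analytic at $t=0$ with $\eta(0)=\id$. By \eqref{eq:chain}, $T_{\eta(t)}$ has a Taylor expansion in $1+tU[[t]]$, and
\begin{equation}\label{eq:ode}
\frac d{dt}T_{\eta(t)}=\gamma^{-1}(\gamma'E+\theta'\cdot\nabla)\,T_{\eta(t)} .
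\end{equation}
The expansion converges when applied to a polynomial, and $U$ acts faithfully on polynomials. We may therefore compute with formal Laurent series.

Call a vector with entries in $U$ \emph{short} if, for some $k$, all its entries lie in $U_{k,3N^2}$.

\begin{lemma}\label{lem:wr}
Let $|C|\le N$. For $n\in C$, let $\eta_n(t)$ be curves as above and let $a_n(t)$ be scalar Laurent series. Expand
\[
u(t)=\big(a_n(t)T_{\eta_n(t)}\big)_{n\in C}=\sum_it^iu_i,\qquad u_i\in U^C .
\]
Then, for every $I$, the space $V=\operatorname{span}_\K\{u_i:i\le I\}$ is spanned by short vectors.
\end{lemma}

\begin{proof}
Let $p=\dim V\ge1$. Choose a set $S\subset C$ of $p$ coordinates on which $V$ projects isomorphically. It suffices to find, for each $n\in S$, a nonzero short vector in $V$ that vanishes on $S\setminus\{n\}$.

Put $\vartheta=t\,d/dt$. By \eqref{eq:ode}, $\vartheta^lu=(P_{ln'}T_{\eta_{n'}})_{n'\in C}$ with $P_{ln'}\in U_{0,l}((t))$. Lemma~\ref{lem:count} over $\R((t))$ gives $B_0,\dots,B_{p-1}\in U_{k,3(p-1)^2}((t))$, not all zero, such that
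\[
\sum_{l<p}B_lP_{ln'}=0\qquad\text{for }n'\in S\setminus\{n\}.
\]
After multiplication by a power of $t$, the $B_l$ are power series that do not all vanish at $t=0$. Put $y=\sum_{l<p}B_l\vartheta^lu$.

Let $i_1<i_2<\cdots$ be the indices at which the $\K$-span of the $u_i$ grows, so that $i_p\le I$. Then $u=\sum_sc_s(t)u_{i_s}$ with $c_s\in t^{i_s}(1+t\K[[t]])$. The $u_{i_s}$-coordinate of $y$ is
\[
\sum_{l<p}B_l\vartheta^lc_s=t^{i_s}\Big(\sum_{l<p}B_l(0)\,i_s^l+O(t)\Big).
\]
The Vandermonde matrix $(i_s^l)$, with $1\le s\le p$ and $0\le l<p$, is invertible. So the inner sum is nonzero for some $s\le p$. Hence $y\ne0$, and its lowest nonzero coefficient $y_*$ occurs at an order at most $i_p$. It follows that $y_*$ is a $U$-combination of the $u_i$ with $i\le i_p$, and so $y_*\in V$.

On the other hand, $y=\big(\sum_lB_lP_{ln'}T_{\eta_{n'}}\big)_{n'}$ and $T_{\eta_{n'}}=1+O(t)$. Thus $y_*$ is a coefficient of the series $\big(\sum_lB_lP_{ln'}\big)_{n'}$. It vanishes on $S\setminus\{n\}$, and it is short because $3(p-1)^2+p-1\le3N^2$.
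\end{proof}

We pass from sequences to curves by the following standard fact. If $F$ is a semialgebraic map and $y$ lies in the closure of its image, then there is a curve $x(t)$ in its domain, $0<t<t_0$, whose coordinates are convergent Laurent series and which satisfies $F(x(t))\to y$ as $t\to0$. This combines curve selection and definable choice \cite[Chapter~6, \S1]{vdD} with Puiseux's theorem.

\begin{proof}[Proof of Proposition~\ref{prop:red}]
For each cluster, consider the module of relations
\[
J_C=\Big\{Z\in U^C:\ Z\cdot\tau:=\sum_{n\in C}Z_n\tau_n\in\cN\Big\}.
\]
Clearing left denominators shows that $(\operatorname{span}_\K J_C)\cap U^C=J_C$. Let $V_C$ be the $\K$-span of the short vectors of $J_C$, and let $Z^1,\dots,Z^{p_C}\in J_C$ be a basis of $V_C$ consisting of short vectors. After left multiplication by powers of $\partial_1$, all their entries lie in $U_{k_0,3N^2}$, with one $k_0$ for all clusters. Choose $S_C\subset C$ on which $V_C$ projects isomorphically. None of these objects depends on $j$.

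\medskip
{\bf Step 1: elimination of the short relations.}
For each $j$ we seek $W=W_0\partial_1^{k_0}$ and operators $Y_{ni}$ such that, for every cluster,
\begin{equation}\label{eq:sys}
\delta_{nn'}W^{h_C}=\sum_{i=1}^{p_C}Y_{ni}\,(Z^i_{n'})^{\eta_n^{-1}},\qquad n,n'\in S_C .
\end{equation}
Conjugate the equations of each cluster $C$ by $h_C^{-1}$. We obtain $q=\sum_Cp_C^2\le N^2$ equations in $q+1$ unknowns, with coefficients in $U_{k_0,3N^2}$. By Lemma~\ref{lem:count}, there is a nonzero solution with $W_0,Y_{ni}\in U_{k_1,9N^4}$, where $k_1$ does not depend on $j$.

If $W_0=0$, then $\sum_iY_{ni}^{\eta_n}Z^i$ vanishes on $S_C$, which forces all $Y_{ni}=0$. Hence $0\ne W\in U_{k,m}$, where $k=k_0+k_1$ and $m=9N^4+3N^2$. Define the vector
\begin{equation}\label{eq:nu}
\nu=(\nu_n)_{n\in C}=W^{h_C}\big(a_nT_{\eta_n}\big)_{n\in C}-\sum_{n\in S_C}\sum_{i=1}^{p_C}a_nY_{ni}T_{\eta_n}Z^i .
\end{equation}
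Moving each $T_{\eta_n}$ to the right puts the entries into the form required in (R1). By \eqref{eq:sys}, all the operators $A_{nn'}$ with $n\in S_C$ are zero. Applying $W$ to \eqref{eq:clusters} gives \eqref{eq:red} with
\[
\Theta=\sum_CT_{h_C}\sum_{n\in S_C}\sum_ia_nY_{ni}T_{\eta_n}(Z^i\cdot\tau).
\]
This satisfies (R2) by Lemma~\ref{lem:null}(i).

As in Lemma~\ref{lem:zero}, we discard the clusters with $s_C=0$ and assume that $D=\lim([\nu_n]/s_C)_{n\in C}$ exists for the others. The vector $D$ is nonzero and vanishes on $S_C$. Therefore $D\notin V_C$. It remains to prove that $D\notin J_C$.

\medskip
{\bf Step 2: no further cancellation.}
Fix $C$, and regard $\eta_n\in G$, $a_n\in\R$, $Y_{ni}\in U_{k_1,9N^4}$ and $\widetilde W=W^{h_C}\in U_{k,m}$ as free variables in \eqref{eq:nu}. By Lemma~\ref{lem:newton}, the map
\[
(\eta,a,Y,\widetilde W)\longmapsto\big(\eta_n,[\nu_n]\big)_{n\in C}
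\]
is semialgebraic. Replacing $a_n$ by $a_n/s_C$ in our sequence shows that $(\id,D_n)_{n\in C}$ lies in the closure of its image. So there is a Laurent curve of parameters along which $\eta_n(t)\to\id$ and $[\nu_n(t)]\to D_n$.

Along this curve $\nu(t)\to D$ on polynomials, and hence $\nu(t)=D+O(t)$ as a Laurent series. Let $u(t)$ be as in Lemma~\ref{lem:wr}. The double sum in \eqref{eq:nu} has all its Laurent coefficients in $V_C$. Therefore
\[
\widetilde W(t)\,u(t)\equiv D+O(t)\pmod{V_C}.
\]
Since $D\notin V_C$, the series $\widetilde W(t)$ has a lowest nonzero coefficient $W_*$, and there is a least $I$ with $u_I\notin V_C$. Comparing the lowest nonzero terms modulo $V_C$ gives
\[
D\equiv W_*u_I\pmod{V_C}.
\]

Suppose that $D\in J_C$. Then $u_i\in\operatorname{span}_\K J_C$ for all $i\le I$. By Lemma~\ref{lem:wr}, the span of these $u_i$ is generated by short vectors. Those vectors lie in $(\operatorname{span}_\K J_C)\cap U^C=J_C$, so they lie in $V_C$ by its definition. Thus $u_I\in V_C$, a contradiction. Hence $\Phi_C=D\cdot\tau\notin\cN$, and (R1) holds.
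\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that a W$\vec B$-Net with a typical activation function is universal in $L^2(\R^d)$ at the finite width $\lfloor r+d/2\rfloor+2$, and at no smaller width. We have also shown that no choice of activation in the class of \cite{HLL} gives a width independent of the dimension, and that Schwartz activations give no finite width at all. These results concern expressive power only. Our approximants use colliding neurons and unbounded coefficients, and we make no claim about their stability or training.

For activations in $\cT$, a gap remains between Theorems~\ref{thm:main} and~\ref{thm:all}. We do not expect the exponent $1/5$ to be optimal. We do not know whether an even solution of \eqref{eq:ref} that satisfies \eqref{eq:decay} can be universal with fewer than $N_*$ neurons.

\appendix
\section{Proof of Lemma~\ref{lem:generic}}

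For $i\ge2$, let $\Omega_i$ be the ball with centre $i!\,\be$ and radius $1/i$. There is $\varphi_i\in C_c^\infty(\Omega_i)$ that is annihilated by no nonzero element of $U_{0,i}$. Indeed, a nonzero operator in $U$ cannot annihilate all test functions on a ball. So, by adding bumps with disjoint supports one at a time, we can lower the dimension of the annihilator in $U_{0,i}$ to zero. We scale the $\varphi_i$ so that $\sum_ic_i\varphi_i$ converges in the Schwartz space for every bounded sequence $(c_i)$.

\medskip
{\bf Proof of (i).}
Let $\mathcal R$ be the ring of finite formal sums $\sum_gW_gT_g$ with $W_g\in U$, multiplied according to the rules of Section~\ref{sec:pre}. Then $\cT$ is the set of $L^2$ functions that are annihilated by a nonzero element of $\mathcal R$.

A skew Laurent polynomial ring over a left Ore domain is again a left Ore domain; this follows from \cite[Theorem~10.28]{Lam}. Finitely generated groups of translations, and of dilations about the origin, are free abelian. Hence adjoining the translations to $U$ gives a directed union of iterated skew Laurent extensions, and so does adjoining the dilations afterwards. Thus $\mathcal R$ is a left Ore domain. A nonzero common left multiple of two annihilators annihilates every linear combination of the two functions. So $\cT$ is a linear subspace.

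Next, the even Schwartz function $\varphi=\sum_i(\varphi_i+\check\varphi_i)$ is not in $\cT$. Suppose that $\sum_nW_nT_{g_n}\varphi=0$ is an equation \eqref{eq:ref}. Composing with $g_1^{-1}$, we may assume that $g_1=\id$. For fixed $g\ne\id$, the ball $g(\Omega_i)$ misses $\operatorname{supp}\varphi$ when $i$ is large. Restricting the equation to $\Omega_i$ then gives $W_1\varphi_i=0$ for all large $i$, which is impossible.

Consequently $\partial_1^2\varphi\notin\cT$. For $\sigma\in\cA$, the line $\sigma+\R\,\partial_1^2\varphi$ lies in $\cA$ and meets $\cT$ at most once. So $\cT\cap\cA$ has empty interior in $\cA$. Finally, the equations \eqref{eq:ref} form a countable union of compact families. The functions that solve at least one equation of a compact family form a closed subset of $L^2$. Hence $\cT\cap\cA$ is an $F_\sigma$ set with empty interior, and it is meagre.

\medskip
{\bf Proof of (ii).}
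Fix $f_0\in L^2$ and $\varepsilon>0$. Put $f=f_0+\sum_ic_i\varphi_i$, where the $c_i$ are independent and uniformly distributed on $[0,\varepsilon]$. Fix the $\sigma_n$ and $p\ge2$, and consider the equations \eqref{eq:rep} with $W,B_n\in U_{0,p}$. Their parameters range over an open subset of some $\R^P$. If $f$ satisfies such an equation, pairing it with $W\varphi_i$ gives
\[
c_i=\frac{\big\langle\sum_nB_nT_{g_n}\sigma_n-Wf_0,\ W\varphi_i\big\rangle}{\|W\varphi_i\|_{L^2}^2},\qquad i\ge p .
\]
The right-hand side is a smooth function of the parameters. So $(c_p,\dots,c_{p+P})$ lies in a smooth image of an open subset of $\R^P$, which is a null set in $\R^{P+1}$. Taking the union over $p$ and the $\sigma_n$, we see that almost surely $f$ satisfies no equation \eqref{eq:rep}. Since $\|f-f_0\|_{L^2}=O(\varepsilon)$, the claim follows.\qed

\end{document}
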